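# A Slowdown Law for the Linearly Implicit Gradient Flow Method with Stiff Curved Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient flow method of Wang, Yang and Teo has a time step $h$, a restoring parameter $\tau$ and a splitting parameter $\theta$. From a feasible point, the exact trajectory does not depend on $\tau$. We ask what the discrete method computes from such a point when $h\to0$ and $\tau=h^{-s+o(1)}$, for $C^3$ problems with a compact, regular feasible set. For $\theta\in(1/2,1]$ and $0<s<3$ it converges to the exact trajectory. For $\theta=1$ and almost every $s>3$, under a generic nondegeneracy condition along the trajectory, it converges to that trajectory run exactly $N(s)$ times too slowly. Here $N(s)$ is the least $k\ge1$ such that $2^k$ lies within 1 of an odd multiple of $s$. The function $N$ is not monotone and begins with a period doubling cascade. For $\theta=1$ and one constraint with positive definite Hessian, the nondegeneracy condition is unnecessary. In that case the method approaches stationarity under a step bound independent of $\tau\ge1$, yet its limiting speed is zero on a set of exponents of Hausdorff dimension one.

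## 1 Introduction

An equality constrained problem can be solved by following a differential equation that combines a projected gradient with a term restoring feasibility (cf. [13] and the historical account in [5]). Wang, Yang and Teo [12] took the restoring term to be $\tau$ times the gradient of half the squared constraint violation. Flows of this type are now called landing flows [1, 5, 9]. Their explicit discretization is analyzed in [9] for steps $h=O(1/\tau)$. The discretization in [12] is instead linearly implicit, with a splitting parameter $\theta$. For $\theta=1$ it is the linearly implicit Euler method, which also underlies pseudo-transient continuation [7].

The purpose of an implicit scheme is to allow $h\tau\gg1$, so it is natural to ask what this one computes when $\tau$ is large. The analysis in [12] is local and keeps $\tau$ fixed. The stiff theory of Rosenbrock methods in [6, 11] treats systems whose fast and slow variables are separated. It does not transfer to a curved feasible set, because these methods are not invariant under nonlinear changes of variables. Curvature is known to cause trouble: Lubich [8] explained the poor behaviour of standard stiff solvers on strongly constrained mechanical systems, and Brooks [3] gave heuristic and experimental power laws for Newton-type methods in narrow curved valleys. We know of no earlier work that identifies the limit of the scheme after it has ceased to be accurate.

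In this paper we identify that limit for $\theta=1$, feasible starting points and $\tau=h^{-s+o(1)}$, under a nondegeneracy condition. For $s<3$ the scheme is accurate (Section 2). For almost every $s>3$ it follows the correct path, but only one step in every $N(s)$ makes progress (Section 3). For one constraint with positive definite Hessian we determine the limit for all but countably many $s$, and we prove convergence to stationarity under a step bound independent of $\tau$ (Section 4). On a sphere, for instance, the choices $\tau=h^{-2},h^{-4},h^{-6},h^{-8}$ give the speeds $1,\frac12,0,\frac13$. Section 5 describes $N$ and gives examples.

The mechanism is as follows. A full step violates the constraints by about $h^2$. The Jacobian then contains a term of size $\tau h^2$, which blocks tangential motion if it exceeds $1/h$. Each blocked step squares the violation. It also makes a short tangential move, which creates a new violation, and the new one is larger when the old one is smaller. On a logarithmic scale this competition is a tent map. Piecewise linear limits of degenerating rational maps are familiar in complex dynamics [10], and the facts we need about the tent map are taken from [2].

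## 2 Problems with stiff equality constraints

We study the problem
$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $m<n$. Throughout, $f$ and $g$ are $C^3$, the set $M=g^{-1}(0)$ is nonempty and compact, and the Jacobian $A=g_x$ has rank $m$ on $M$. Put
$$G=AA^\top,\qquad \lambda=-G^{-1}Af_x,\qquad p=f_x+A^\top\lambda .$$
Thus $p$ is the projected gradient and $Ap=0$. The stationary points of (1) are given by $p=0$, $g=0$. For $\xi\in\mathbb R^m$ and $v\in\mathbb R^n$ let
$$W(x,\xi)=\sum_i\xi_i\,(g_i)_{xx}(x),\qquad q(x,v)=\tfrac12\big(v^\top (g_i)_{xx}(x)v\big)_{i=1}^m .$$

The flow of [12, (13)] is
$$\dot x=-p(x)-\tau A^\top(x)g(x). \tag{2}$$
Its solution $X(t)$ from $x_0\in M$ stays in $M$ and satisfies $\dot X=-p(X)$, whatever the value of $\tau$. The scheme of [12, (22)] is
$$x_{k+1}=x_k-h\,[I+\theta hH(x_k)]^{-1}\big(p(x_k)+\tau A^\top(x_k)g(x_k)\big), \tag{3}$$
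where
$$H(x)=B(x)+\tau A^\top(x)A(x)+\tau W(x,g(x)),\qquad B=p_x. \tag{4}$$
We use only that $B$ is continuous and independent of $\tau$. Algorithm GF in [12] adds to (3) a safeguard against singular points, which we omit.

Fix a closed tubular neighbourhood $U$ of $M$ on which $G$ is nonsingular and $\operatorname{dist}(x,M)\le C|g(x)|$. For small $h$, a step of length $O(h)$ from a point of $U$ with $g=O(h)$ stays in $U$. The letters $c,C$ denote positive constants independent of $h$, $\tau$ and $k$, and $u\asymp v$ means $cv\le u\le Cv$. When discussing one step $\delta$ from a point $x$, we omit the argument $x$ and mark values at $x+\delta$ by the subscript $+$.

We use three standard facts. First,
$$g_+=g+A\delta+q(x,\delta)+O(|\delta|^3). \tag{5}$$
Second, Fletcher's function $\ell=f+\lambda^\top g$ [4] is $C^2$ on $U$ and has gradient $p+\lambda_x^\top g$. Hence
$$\ell_+-\ell\le p^\top\delta+C|g||\delta|+C|\delta|^2. \tag{6}$$
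Third, if $z_0=x_0$ and the successive steps start in $U$, Gronwall's lemma gives
$$|z_{j+1}-z_j+hp(z_j)|\le\varepsilon h\ \ (j<i)\quad\Longrightarrow\quad |z_i-X(ih)|\le C_T(\varepsilon+h)\quad(ih\le T). \tag{7}$$

The following theorem gives a range in which the scheme behaves as intended.

**Theorem 2.1** *Let $\theta\in(1/2,1]$. There is $c_0>0$ such that, if $\tau\ge1$, $\tau h^3\le c_0$ and $x_0\in M$, then all iterates (3) are defined, $p(x_k)\to0$, $g(x_k)\to0$, and*
$$\max_{kh\le T}|x_k-X(kh)|\le C_T(h+\tau h^3)\qquad\text{for every }T>0.$$

PROOF. Let $\mu=h\tau/(1+h\tau)$. Since $h\le c_0^{1/3}\le 1$, we have $\mu\ge h/2$. We prove by induction that $x_k\in U$ and $\mu|g(x_k)|\le\Gamma h^2$. The constant $\Gamma$ is chosen below, and $c_0$ is chosen after it. The constants up to (9) do not depend on $\Gamma$.

Put $D=I+\theta h\tau A^\top A$ and $E=\theta h(B+\tau W(x,g))$. The induction hypothesis gives
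$$|g|\le2\Gamma h,\qquad |E|\le C(h+h\tau|g|)\le C\big(h+\Gamma(h^2+\tau h^3)\big).$$
Thus $\Gamma h$ and $|E|$ are as small as we please if $c_0$ is small. We have $|D^{-1}|\le1$ and $Dp=p$. Also $AD^{-1}=(I+\theta h\tau G)^{-1}A$, so $|AD^{-1}|\le C(1-\mu)$. Therefore $D+E$ is nonsingular, and
$$\delta=-hp-h\tau D^{-1}A^\top g-D^{-1}E\delta,\qquad |\delta|\le C(h|p|+\mu|g|)\le Ch. \tag{8}$$

It follows that $g+A\delta=Rg-AD^{-1}E\delta$, where $R=I-h\tau(I+\theta h\tau G)^{-1}G$. The eigenvalues of the symmetric matrix $R$ lie in $[1-1/\theta,\,1-c\mu]$. As $\theta>1/2$, we get $|R|\le1-c\mu$ after reducing $c$. Moreover,
$$|AD^{-1}E\delta|\le C(h+\mu|g|)|\delta|\le Ch|\delta|.$$
By (5) and (8),
$$|g_+|\le(1-c\mu)|g|+Ch|\delta|\le(1-c_1\mu)|g|+C_1h^2|p|. \tag{9}$$
The choice $\Gamma=1+C_1\max_U|p|/c_1$ closes the induction. Now (8) gives $|\delta+hp|\le Ch(h+\tau h^3)$, and (7) gives the error bound.

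Finally, (8) implies $p^\top\delta=-h|p|^2-p^\top E\delta$. Using (6), (9) and Young's inequality, we obtain
$$\ell_+-\ell\le-\frac h2|p|^2+C_2\frac{\mu^2}{h}|g|^2,\qquad |g_+|^2\le(1-c_1\mu)|g|^2+C\frac{h^4}{\mu}|p|^2 .$$
Hence $\ell+2C_2\mu|g|^2/(c_1h)$ decreases at each step by at least $h|p|^2/4+C_2\mu^2|g|^2/h$. It is bounded below on $U$, so $p(x_k)\to0$ and $g(x_k)\to0$. □

**Remark 2.1.** The quantity $\tau h^3$ enters only through the last term of (4). If that term is deleted, as in the Gauss–Newton method, the same proof gives an error $C_Th$ for small $h$ and all $\tau\ge1$. The slowdown found below is therefore caused by using the exact Jacobian.

## 3 The speed of the algorithm

In this section $\theta=1$, and $\tau=\tau(h)$ satisfies
$$\frac{\log\tau}{\log(1/h)}\to s>3\qquad(h\to0). \tag{10}$$
For $k\ge1$ let $y_k=y_k(s)$ be the distance from $2^k$ to the nearest odd multiple of $s$. Doubling the relation $2^k=ls\pm y_k$, with $l$ odd, shows that
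$$y_1=s-2,\qquad y_{k+1}=|2y_k-s|. \tag{11}$$
Define
$$N(s)=\inf\{k\ge1:\ y_k\le1\}\in\{2,3,\dots,\infty\}. \tag{12}$$
We call $s$ a *transition exponent* if $N=N(s)$ is finite and $y_N=1$. Such exponents are rational. Theorem 5.1 will show that $N<\infty$ and $y_N<1$ for almost every $s$. Fix an $s$ with these two properties.

We next state the nondegeneracy condition. For an $n\times n$ matrix $Y$ put
$$\mathcal K(x,Y)=\begin{pmatrix}Y&A^\top(x)\\A(x)&0\end{pmatrix}.$$
Given $x\in U$, we define vectors $\xi_1,\dots,\xi_{N-1}\in\mathbb R^m$, starting from $\xi_1=q(x,p(x))$. If $\mathcal K_j=\mathcal K(x,W(x,\xi_j))$ is nonsingular, solve
$$\mathcal K_j\begin{pmatrix}d_j\\e_j\end{pmatrix}=-\begin{pmatrix}0\\ \xi_j\end{pmatrix},\qquad \mathcal K_j\begin{pmatrix}v_j\\w_j\end{pmatrix}=-\begin{pmatrix}p(x)\\0\end{pmatrix}. \tag{13}$$
For $j\le N-2$ we have $y_{j+1}>1$, so $y_j\ne s/2$, and we set
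$$\xi_{j+1}=\begin{cases}e_j+q(x,d_j),&y_j>s/2,\\ q(x,v_j),&y_j<s/2.\end{cases} \tag{14}$$
The point $x$ is called *$s$-regular* if $\mathcal K_1,\dots,\mathcal K_{N-1}$ are all nonsingular. The $s$-regular points form a relatively open subset of $U$, on which all these vectors are continuous.

Our main result is the following.

**Theorem 3.1** *Let $\theta=1$ and let (10) hold, with $N=N(s)<\infty$ and $y_N<1$. Let $x_0\in M$ and $T>0$, and suppose that $X(t)$ is $s$-regular for $0\le t\le T/N$. Then, for small $h$, the iterates with $kh\le T$ are defined, and*
$$\lim_{h\to0}\ \max_{kh\le T}\Big|x_k-X\Big(\frac{kh}{N}\Big)\Big|=0. \tag{15}$$
*More precisely, uniformly for $kh\le T$,*
$$x_{k+1}-x_k=\begin{cases}-hp(x_k)+o(h),&N\text{ divides }k,\\ o(h),&\text{otherwise.}\end{cases}$$

PROOF. Let $V$ be a compact neighbourhood of the arc $X([0,T/N])$ that lies in the interior of $U$ and consists of $s$-regular points. The matrices $\mathcal K(x,I)^{-1}$ and $\mathcal K_j^{-1}$ are bounded on $V$. Define the scales
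$$\rho_1=h^2,\qquad \rho_{j+1}=\max\{\rho_j^2,\ (\tau\rho_j)^{-2}\}.$$
By (10) and (11), $\tau\rho_j=h^{-y_j+o(1)}$. Hence
$$h\tau\rho_j\to\infty\quad(1\le j<N),\qquad h\tau\rho_N\to0. \tag{16}$$
By induction, $\rho_j=o(h^2)$ for $2\le j\le N$. Put $\sigma=(\rho_N/(h\tau))^{1/2}$, so that $\rho_N=o(\sigma)$ and $h\tau\sigma\to0$.

We claim that if $z_0\in V$ and $|g(z_0)|\le\sigma$, then the next $N$ iterates $z_1,\dots,z_N$ are defined and satisfy
$$z_j=z_0-hp(z_0)+o(h)\quad(1\le j\le N),\qquad |g(z_N)|\le\sigma. \tag{17}$$
All estimates below are uniform in $z_0$, and the objects in (13) and (14) are evaluated at $z_0$.

Write $\eta=\tau(g+A\delta)$. For any $Z>0$, a step of (3) is equivalent to
$$\begin{pmatrix}Z^{-1}\big(h^{-1}I+B+\tau W(x,g)\big)&A^\top\\A&-(Z/\tau)I\end{pmatrix}\begin{pmatrix}\delta\\ \eta/Z\end{pmatrix}=-\begin{pmatrix}p/Z\\g\end{pmatrix}. \tag{18}$$
The Schur complement of the lower right block is $(hZ)^{-1}(I+hH)$. Thus the step is defined exactly when the matrix in (18) is nonsingular. By (5),
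$$g_+=\eta/\tau+q(x,\delta)+O(|\delta|^3). \tag{19}$$
Along with (17), we prove that
$$g(z_j)=\rho_j(\xi_j+o(1)),\qquad 1\le j<N. \tag{20}$$

**Case 1: the step from $z_0$.** Take $Z=1/h$. Since $h\tau\sigma\to0$, the matrix in (18) is $\mathcal K(z_0,I)+o(1)$. Since $\sigma=o(h)$, the right-hand side is $-h(p,0)+o(h)$. As $Ap=0$, we get $\delta=-hp+o(h)$ and $\eta=o(1)$. Now $1/\tau=o(h^2)$, so (19) gives (20) for $j=1$.

**Case 2: the step from $z_j$, where $1\le j<N$.** Assume (20) for this $j$, and that $z_j=z_0+O(h)$. Take $Z=\tau\rho_j$. By (16), the matrix in (18) is $\mathcal K_j+o(1)$. Therefore
$$\begin{pmatrix}\delta\\ \eta/Z\end{pmatrix}=\rho_j\begin{pmatrix}d_j\\e_j\end{pmatrix}+\frac1{\tau\rho_j}\begin{pmatrix}v_j\\w_j\end{pmatrix}+o\big(\rho_{j+1}^{1/2}\big). \tag{21}$$
In particular, $\delta=O(\rho_{j+1}^{1/2})=o(h)$ and $\eta/\tau=O(\rho_j\rho_{j+1}^{1/2})$. By (19), $g(z_{j+1})=O(\rho_{j+1})$. For $j=N-1$ this gives $|g(z_N)|\le\sigma$ when $h$ is small.

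Suppose that $j\le N-2$. The ratio of the first scalar coefficient in (21) to the second is $\tau\rho_j^2=h^{s-2y_j+o(1)}$. If $y_j>s/2$, it tends to infinity, and
$$\rho_{j+1}=\rho_j^2,\qquad \delta=\rho_j(d_j+o(1)),\qquad \eta/\tau=\rho_j^2(e_j+o(1)).$$
If $y_j<s/2$, it tends to zero, and
$$\delta=\rho_{j+1}^{1/2}(v_j+o(1)),\qquad \eta/\tau=o(\rho_{j+1}).$$
In both situations, (14) and (19) give (20) for $j+1$. This proves the claim.

Since $g(x_0)=0$, the claim applies successively to $x_0,x_N,x_{2N},\dots$ for as long as these points lie in $V$. By (7), $x_{iN}=X(ih)+o(1)$ uniformly for $ih\le T/N$, up to and including a first exit from $V$. Hence no such exit occurs for small $h$. Both assertions now follow from (17). □

**Remark 3.1.** For a fixed $s$, regularity at $x$ is the nonvanishing of finitely many rational functions of $f_x(x)$, $g_x(x)$ and $g_{xx}(x)$. These functions are not identically zero. To see this, take $AA^\top=I$, $p\neq0$, $(g_1)_{xx}=I$ and all other constraint Hessians zero. If $\xi_j=(t,0,\dots,0)$ with $t>0$, then (14) replaces $t$ by $3t^2/2$ or by $|p|^2/(2t^2)$, so every $\mathcal K_j$ is nonsingular. Thus the condition is generic: it holds whenever these derivatives avoid a proper algebraic set. It does fail for linear constraints, to which Remark 2.1 applies.

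## 4 Convex constraint considerations

We now assume that
$$m=1\quad\text{and}\quad g_{xx}\text{ is positive definite on }M, \tag{22}$$
and we shrink $U$ so that $g_{xx}$ is positive definite on $U$. The two sources of constraint violation then have the same sign and cannot cancel. This gives estimates that hold at every step.

**Lemma 4.1** *Assume (22) and $\theta=1$. There is $h_0>0$ such that, for $h\le h_0$, $\tau\ge h^{-2}$ and $x_0\in M$, all iterates are defined and lie in $U$, and $-C/\tau\le g(x_k)\le Ch^2$. Moreover, with $Z_k=h^{-1}+\tau|g(x_k)|$,*
$$|x_{k+1}-x_k|\le C\Big(\frac1{Z_k}+h^2\Big),\qquad Z_{k+1}\asymp\frac1h+\frac{Z_k^2}{\tau}+\frac{\tau|p(x_k)|^2}{Z_k^2}. \tag{23}$$

PROOF. Assume inductively that $x\in U$, $|g|\le h$ and $h\tau g\ge-1/(2\max_U|g_{xx}|)$. Put
$$a=A^\top,\qquad Z=h^{-1}+\tau|g|,\qquad K=h^{-1}I+B+\tau g\,g_{xx}.$$
Then $1/h\le Z\le2h\tau$. For small $h$ we have $v^\top Kv\ge cZ|v|^2$ for all $v$, and $|K|\le CZ$. Hence $I+hH=h(K+\tau aa^\top)$ is nonsingular. Also $\beta:=a^\top K^{-1}a\asymp1/Z$, and so $1+\tau\beta\asymp\tau/Z$.

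The step satisfies $K\delta=-(p+\eta a)$ with $\eta=\tau(g+a^\top\delta)$. Solving for $\eta$ gives
$$\eta=\eta_1+\eta_2,\qquad \eta_1=-\frac{\tau a^\top K^{-1}p}{1+\tau\beta},\qquad \eta_2=\frac{\tau g}{1+\tau\beta}.$$
Thus $|\eta_1|\le C|p|$ and $|\eta_2|\asymp Z|g|$. Since $p$ is orthogonal to $a$,
$$|\delta|^2\asymp\frac{|p|^2+\eta^2}{Z^2}\asymp\frac{|p|^2+\eta_2^2}{Z^2}\asymp\frac{|p|^2}{Z^2}+g^2. \tag{24}$$
In particular $|\delta|\le Ch$, so the step stays in $U$.

Taylor's formula gives
$$\tau g_+=\eta+\tfrac12\tau\,\delta^\top g_{xx}(\bar x)\delta \tag{25}$$
for some $\bar x\in U$. We have $|\eta_2|\le C(|g|/h+\tau g^2)\le C(1+\tau|\delta|^2)$. If $\eta_2<0$, then $g<0$, so $Z\le C/h$ and $\eta_2\ge-C$. Consequently,
$$c\tau|\delta|^2-C\le\tau g_+\le C\tau|\delta|^2+C.$$
This gives $-C/\tau\le g_+\le Ch^2$, which closes the induction for small $h$. It also gives $Z_+\asymp h^{-1}+\tau|\delta|^2$. Now (23) follows from (24) and the inequalities $\tau g^2\le Z^2/\tau\le2+2\tau g^2$. □

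The first consequence is that $\tau$ places no restriction on the step size.

**Theorem 4.1** *Assume (22) and $\theta=1$. There is $h_0>0$ such that, for all $h\le h_0$, all $\tau\ge1$ and all $x_0\in M$, the iterates are defined, $p(x_k)\to0$ and $g(x_k)\to0$.*

PROOF. If $\tau\le h^{-2}$, then $\tau h^3\le h$ and Theorem 2.1 applies. Let $\tau\ge h^{-2}$, and keep the notation of the preceding proof. Put
$$b=|p|^2/Z,\qquad \psi(t)=\min\{|t|,\ h\tau t^2\}.$$
Then $g^2\le h\psi(g)$, and (24) gives $|\delta|^2\le Ch(b+\psi(g))$.

Split $\delta=\delta_1+\delta_2$, where
$$\delta_1=-K^{-1}(p+\eta_1a)=-(K+\tau aa^\top)^{-1}p,\qquad \delta_2=-\eta_2K^{-1}a.$$
We have $-p^\top\delta_1\ge cZ|\delta_1|^2\ge cb$ and $|\delta_2|\le C|g|$. If $h\tau|g|\ge1$, then $|p||g|\le C\psi(g)$. Otherwise $Z\le2/h$, and $|p||g|\le\varepsilon b+\psi(g)/(2\varepsilon)$ for any $\varepsilon>0$. Taking $\varepsilon$ and then $h$ small in (6), we get
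$$\ell_+-\ell\le-c_3b+C_3\psi(g).$$

By (25), $|g_+|\le C|\delta|^2+C(|p|+|g|/h)/\tau$. The function $\psi$ increases with $|t|$ and satisfies $\psi(t_1+t_2)\le4|t_1|+4h\tau t_2^2$. Since $1/\tau\le2h/Z$, it follows that
$$\psi(g_+)\le C|\delta|^2+C\frac{h|p|^2}{\tau}+C\frac{g^2}{h\tau}\le Ch\,(b+\psi(g)).$$
For small $h$, the function $\ell+2C_3\psi(g)$ therefore decreases at each step by at least $c(b+\psi(g))$. Hence $b$ and $\psi(g)$ tend to zero. As $Z\le2h\tau$, the result follows. □

The second consequence is a speed law that includes the case $N(s)=\infty$.

**Theorem 4.2** *Assume (22) and $\theta=1$. Let (10) hold, where $s$ is not a transition exponent. Then (15) holds with $N=N(s)$ for every $x_0\in M$ and every $T>0$. When $N(s)=\infty$, this means that $\max_{kh\le T}|x_k-x_0|\to0$.*

PROOF. If $p(x_0)=0$, both the iterates and $X$ are constant. Assume $p(x_0)\ne0$.

**Case 1: $N(s)<\infty$.** By uniqueness of solutions, $p(X(t))\ne0$ for all $t$. It is therefore enough to show that each $x\in M$ with $p(x)\neq0$ is $s$-regular. Clearly $\xi_1>0$. If $\xi_j>0$, then $W(x,\xi_j)$ is positive definite, so $\mathcal K_j$ is nonsingular. The first system in (13) reads
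$$\xi_jg_{xx}d_j+e_ja=0,\qquad a^\top d_j=-\xi_j .$$
Hence $d_j\ne0$ and $e_j=2q(x,d_j)>0$. In the second system $v_j\ne0$, because $p$ is not a multiple of $a$. Both expressions in (14) are thus positive, and Theorem 3.1 applies.

**Case 2: $N(s)=\infty$.** Choose a closed ball about $x_0$ in $U$ on which $p\ne0$. We consider the iterates up to their first exit from it. Fix a positive integer $J$, and call the index $k$ *active* if $hZ_k\le J$.

If $k$ is active, then $Z_k=h^{-1+o(1)}$. All $y_j$ exceed 1, so (11) and (23) give
$$Z_{k+j}=h^{-y_j+o(1)},\qquad 1\le j\le J,$$
uniformly in $k$. For small $h$, none of these $J$ indices is active. Thus at most $1+T/(hJ)$ indices $k\le T/h$ are active.

By (23), an active step has length at most $Ch$, and any other step has length at most $C(h/J+h^2)$. The total length of the steps up to time $T$ is therefore at most $C(h+Th+T/J)$, with $C$ independent of $J$. For large $J$ and small $h$, this excludes an exit from the ball. Letting $h\to0$ and then $J\to\infty$ completes the proof. □

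**Remark 4.1.** Transition exponents must be excluded. Near such an $s$, the function $y_N$ crosses 1 strictly monotonically. Hence $N(s')=N$ on one side of $s$ and $N(s')>N$ on the other. Take $\tau=h^{-s'(h)}$, where $s'(h)$ tends to $s$ sufficiently slowly through non-transition exponents. If $p(x_0)\ne0$, the two sides give different limiting behaviour. The limit is then not determined by $s$.

## 5 The slowdown factor and examples

Table 1 follows directly from (12).

| $N(s)$ | All exponents $s>3$ with this value, apart from transition exponents |
|---|---|
| 2 | $(3,5)$ |
| 3 | $(7,9)$ |
| 4 | $(5,\frac{17}3)$, $(15,17)$ |
| 5 | $(\frac{31}5,\frac{33}5)$, $(\frac{31}3,11)$, $(31,33)$ |
| 6 | $(\frac{63}{11},\frac{65}{11})$, $(9,\frac{65}7)$, $(\frac{63}5,13)$, $(21,\frac{65}3)$, $(63,65)$ |

Table 1: The intervals on which the limiting speed is $1/2,\dots,1/6$.

To describe the whole pattern, let $\mathcal T(z)=1-|1-2z|$ be the tent map, and put
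$$\Lambda=\{z\in[0,1]:\ \mathcal T^k(z)\le z\text{ for all }k\ge1\}.$$
This set encodes the bifurcations of unimodal maps such as the logistic family. We use the following facts from [2, Sections 3.2, 4.2 and 4.4], where their earlier history is also given. The set $\Lambda\setminus\{0\}$ lies in $[2/3,1]$ and has Hausdorff dimension one. Its smallest elements are, in increasing order, the numbers
$$1-\frac{l_i}{2^{2^i}-1},\qquad l_i=\prod_{r=0}^{i-1}\big(2^{2^r}-1\big),\qquad i\ge1,$$
and they converge to $0.824908\ldots$

**Theorem 5.1** *The function $N$ has the following properties.*

1. *The set $\Sigma=\{s\ge3: y_k(s)\ge1\text{ for all }k\}$ consists of 3, the transition exponents and the exponents with $N(s)=\infty$. The map $s\mapsto1-1/s$ takes $\Sigma$ onto $\Lambda\setminus\{0,1\}$. Both $\Sigma$ and $\{s:N(s)=\infty\}$ have measure zero and Hausdorff dimension one.*

2. *Every integer $N\ge2$ occurs on an open interval. The first components of $(3,\infty)\setminus\Sigma$ have the endpoints $3,\ 5,\ 17/3,\ 257/45,\dots$, which converge to $5.711\ldots$, and on them $N(s)=2,4,8,\dots$*

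3. *Let $S=2^j$ with $j\ge2$, and let $s$ be uniformly distributed in $[S,2S]$. For each integer $r\ge1$,*
$$\Pr\{N(s)\le r\}\le\frac{4r}{S},\qquad \Pr\{N(s)>j+r\}\le2e^{-r/(2S)}.$$

PROOF. Let $F(u)=|2u-1|$. By (11),
$$y_k=sF^k(1/s),\qquad 1-y_k/s=\mathcal T^k(1-1/s).$$

*Part 1.* If $y_N=1$, then $y_{N+1}=y_1$, so the sequence is periodic and $s\in\Sigma$. This gives the description of $\Sigma$, and the second identity gives its image. Lebesgue measure is ergodic for $\mathcal T$, so almost every orbit is dense and $\Lambda$ has measure zero. The assertions on measure and dimension follow, because the change of variable is locally bi-Lipschitz and the transition exponents are countable.

*Part 2.* If $|s-2^N|<1$, then $y_N<1$ and $y_k=s-2^k>1$ for $k<N$. Hence $N(s)=N$.

Outside $\Sigma$, both $N(s)$ and the odd integer $l$ with $|2^N-ls|<1$ are locally constant. The interval $((2^N-1)/l,(2^N+1)/l)$ misses $\Sigma$, so it is the whole component containing $s$. In particular, the ratio of the endpoints of a component determines $N$. By the facts quoted above, the $i$th component has the endpoints $(2^{2^i}\mp1)/l_i$. Therefore $N=2^i$ there.

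*Part 3.* The density of $u=1/s$ is at most twice the uniform density on $[1/(2S),1/S]$. We take $u$ uniform on this interval and double the resulting bounds.

For $k<j$ we have $y_k=s-2^k\ge2$. The variable $F^j(u)$ is uniform on $[0,1/2]$, and $F^k(u)$ is uniform on $[0,1]$ for $k>j$. Since $y_k\le1$ implies $F^k(u)\le1/S$, each such event has probability at most $2/S$. This gives the first bound.

For $i\ge1$ let $\omega_i$ be the indicator of $F^{j+i}(u)>1/2$. These are independent fair bits. If the word $01\cdots1$ of length $j+1$ starts at position $i$, then $F^{j+i}(u)<1/(2S)$, and so $N(s)\le j+i$. Let $\pi_r$ be the probability that this word starts at none of the positions $1,\dots,r$, with $\pi_r=1$ for $r\le0$. The word cannot overlap itself, so
$$\pi_{r-1}-\pi_r=\frac{\pi_{r-j-1}}{2S}\ge\frac{\pi_{r-1}}{2S}.$$
Thus $\pi_r\le e^{-r/(2S)}$. □

**Remark 5.1.** Repeated squaring of the violation alone would release the scheme after about $\log_2s$ steps. Part 3 shows that the typical delay is of order $s$, which is exponentially longer.

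We end with three examples, all treated analytically.

**Example 1.** The first test problem of [12] has the single constraint $\sum_{i=1}^5(x_i-1)^2=1$, which satisfies (22). Take $\theta=1$ and a feasible, nonstationary starting point. Theorem 4.2 gives the speeds in Table 2. The experiments on this problem in [12] use $\tau=1$ and so lie outside this regime.

| $\tau$ | $y_1,y_2,\dots$ | Limiting speed |
|---|---|---|
| $h^{-4}$ | $2,\ 0$ | $1/2$ |
| $h^{-5.5}$ | $3.5,\ 1.5,\ 2.5,\ 0.5$ | $1/4$ |
| $h^{-6}$ | $4,\ 2,\ 2,\ 2,\dots$ | $0$ |
| $h^{-8}$ | $6,\ 4,\ 0$ | $1/3$ |

Table 2: Speed of the scheme relative to the exact flow in Example 1.

**Example 2.** Let $x$ be a rectangular matrix and $g(x)=\frac12(x^\top x-I)$, with values in the symmetric matrices under the Frobenius inner product. Then
$$A^\top\xi=x\xi,\qquad W(x,\xi)v=v\xi,\qquad q(x,v)=\tfrac12v^\top v.$$
Suppose that $x\in M$ and that $(I-xx^\top)f_x=(I-xx^\top)p$ has full column rank. Then $\xi_1$ is positive definite. If $\xi_j$ is positive definite, then $\mathcal K_j$ is nonsingular, and (13) gives
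$$d_j=-x\xi_j,\qquad e_j=\xi_j^2,\qquad (I-xx^\top)v_j=-(I-xx^\top)f_x\,\xi_j^{-1}.$$
Both expressions in (14) are therefore positive definite. So Theorem 3.1 applies to orthogonality constraints for every $s\in(3,\infty)\setminus\Sigma$, as long as this rank condition holds along the trajectory.

**Example 3.** Theorem 4.1 fails for every $\theta\in(0,1)$. Let $n=2$, $g=(|x|^2-1)/2$, $x_0\in M$, $p(x_0)\ne0$ and $\tau=\kappa h^{-3}$. Put $\zeta=\theta h\tau g$ and $\alpha=\theta\kappa|p(x_0)|^2/2$. Uniformly for $\kappa$ in compact subsets of $(0,\infty)$,
$$I+\theta hH=(1+\zeta)I+\theta h\tau\,xx^\top+O(h).$$
For bounded $\zeta\ge0$, this gives $\delta=-hp/(1+\zeta)+O(h^2)$ and $x^\top\delta=-g/\theta+O(h^4)$. Since $g_+=g+x^\top\delta+|\delta|^2/2$, the first two steps produce
$$\zeta_1=\alpha+o(1),\qquad \zeta_2=-\frac{1-\theta}{\theta}\,\alpha+\frac{\alpha}{(1+\alpha)^2}+o(1).$$
Moreover, $\det(I+\theta hH(x_2))=\theta h\tau(1+\zeta_2+o(1))$. This is positive for a small fixed $\kappa$ and negative for a large fixed $\kappa$. By continuity, for every small $h$ there is an intermediate $\kappa$ at which the third step is undefined. In particular, for $\theta\in(1/2,1)$ the restriction $\tau h^3\le c_0$ in Theorem 2.1 is sharp up to the constant.

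## 6 Conclusion

We have studied the linearly implicit gradient flow scheme from feasible starting points when the restoring parameter grows like $h^{-s}$. For $\theta>1/2$ it is accurate when $0<s<3$. For $\theta=1$ and almost every $s>3$, it follows $s$-regular trajectories at the speed $1/N(s)$, where $N$ is a hitting time of the tent map. For one constraint with positive definite Hessian, the law holds at every non-transition exponent $s>3$, including those at which the speed is zero. The iterates stay close to the correct path throughout, so a small constraint violation does not reveal the slowdown. Deleting the curvature term from the Jacobian removes it. We have not determined the limit for $\theta<1$ and $s>3$, or, for general constraints, beyond a point where $s$-regularity fails.

## References

[1] P. Ablin and G. Peyré, "Fast and accurate optimization on the orthogonal manifold without retraction", *Proc. AISTATS*, PMLR **151** (2022).

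[2] C. Bonanno, C. Carminati, S. Isola and G. Tiozzo, "Dynamics of continued fractions and kneading sequences of unimodal maps", *Discrete Contin. Dyn. Syst.*, **33**, 1313–1332 (2013). Section numbers refer to arXiv:1012.2131.

[3] S.J. Brooks, "Higher-order corrections to optimisers based on Newton's method", arXiv:2307.03820 (2023).

[4] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties", in *Integer and Nonlinear Programming*, North-Holland, Amsterdam (1970).

[5] F. Goyens and F. Feppon, "The Riemannian landing method: from projected gradient flows to SQP", arXiv:2603.24309 (2026).

[6] E. Hairer, Ch. Lubich and M. Roche, "Error of Rosenbrock methods for stiff problems studied via differential algebraic equations", *BIT*, **29**, 77–90 (1989).

[7] C.T. Kelley and D.E. Keyes, "Convergence analysis of pseudo-transient continuation", *SIAM J. Numer. Anal.*, **35**, 508–523 (1998).

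[8] Ch. Lubich, "Integration of stiff mechanical systems by Runge–Kutta methods", *Z. Angew. Math. Phys.*, **44**, 1022–1053 (1993).

[9] S. Schechtman, D. Tiapkin, M. Muehlebach and É. Moulines, "Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold", arXiv:2303.09261 (2023).

[10] M. Shishikura, "Trees associated with the configuration of Herman rings", *Ergodic Theory Dynam. Systems*, **9**, 543–560 (1989).

[11] J.G. Verwer, "An analysis of Rosenbrock methods for nonlinear stiff initial value problems", *SIAM J. Numer. Anal.*, **19**, 155–170 (1982).

[12] S. Wang, X.Q. Yang and K.L. Teo, "A unified gradient flow approach to constrained nonlinear optimization problems", *Comput. Optim. Appl.*, **25**, 251–268 (2003).

[13] H. Yamashita, "A differential equation approach to nonlinear programming", *Math. Programming*, **18**, 155–168 (1980).
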